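\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Sharp bounds for the directed feedback vertex set problem\\
on arbitrary graphs with random arc directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deleting a feedback vertex set (FVS) from a digraph leaves no directed cycle.
Mean field studies of this problem start from a random graph and orient its
edges at random. In this paper we keep the random directions but allow any
graph, and we determine the worst case at large arc density $\alpha$. Almost
every orientation of every graph has an FVS of relative size at most
$1-(1-o(1))\log_2\alpha/\alpha$. This is the bound that Aharoni, Berger and Kfir
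conjectured for all orientations, and its constant is optimal. If any two
vertices have a bounded number of common neighbors, $\log_2\alpha$ improves to
$2\ln\alpha$. This is the value for Erd\H{o}s--R\'enyi digraphs, and twice what
Shearer-type bounds give. In this class an adversary may even choose the
directions, provided each arc is then reversed independently with probability
$0.3$. Probability $0.001$ already gives the conjectured bound. For uniform
directions and maximum degree at least a large power of the logarithm of the
vertex number, we also partition the whole digraph into acyclic sets, with
optimal constants. Finally, on Erd\H{o}s--R\'enyi digraphs of large fixed arc
density, local algorithms retain asymptotically only half the optimal number of
vertices.
\end{abstract}

\section{Introduction}

A feedback vertex set (FVS) of a digraph meets all its directed cycles, and the
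remaining vertices form an acyclic set. Zhou \cite{Zhou} turned the search for a
minimum FVS into a spin glass problem by giving each retained vertex a height
that must increase along arcs. He studied digraphs with $N$ vertices and
$\alpha N$ arcs, made by drawing a random graph and tossing a coin for the
direction of each edge. His mean field theory ignores the correlations caused
by cycles, which are abundant in real networks. Two questions arise. How large
can the minimum FVS become if the underlying graph is not random? And should
message passing be expected to come close to the minimum?

For Erd\H{o}s--R\'enyi (ER) digraphs the largest acyclic set has
$(2+o(1))N\ln\alpha/\alpha$ vertices at large $\alpha$ \cite{SS}, and the same
order holds for random regular digraphs \cite{HMP}. Aharoni, Berger and Kfir
\cite{ABK} conjectured that every digraph without $2$-cycles has an acyclic set
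of size at least
\begin{equation}\label{eq:abk}
(1-o(1))\,N\,\frac{\log_2\alpha}{\alpha}.
\end{equation}
With this constant the conjecture is very strong. It implies that every
tournament has a transitive subtournament on $(2-o(1))\log_2N$ vertices, twice
the classical greedy bound \cite{EM}. General lower bounds can be found in
\cite{BKS,AFH}.

Other lower bounds come from independent sets, since one can fix a vertex order
and avoid the arcs that point backwards. Shearer's theorem \cite{Shearer} then
gives $(1-o(1))N\ln\alpha/\alpha$ on triangle-free graphs. The same constant is
known for graphs with few common neighbors \cite{CJMS}, and the same order for
graphs without a fixed clique \cite{OAI}. The factor of two between Shearer's
constant and the random graph value is a long-standing gap, even at large girth.

In this paper we show that randomness in the directions alone is enough to
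reach the optimal constants. We prove \eqref{eq:abk} for almost every
orientation of every graph. On graphs with boundedly many common neighbors we
prove the ER value $2N\ln\alpha/\alpha$ as a lower bound, so in this class the
factor of two disappears. There the directions need only be a noisy copy of an
arbitrary orientation. Both bounds have a version for arbitrary degree
sequences. When the degrees are not too small they extend to partitions into
acyclic sets, which carries the upper bounds of Bollob\'as and {\L}uczak for
coloring random graphs \cite{Bol,Luc} over to non-random underlying graphs.

The proof shares the cost of each edge between its two ends. A greedy procedure
makes the later vertex pay for the whole edge, so the last vertices run out of
entropy while the first ones still have most of theirs. We choose a random
vertex set sequentially without looking at the directions, and then spend the
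remaining entropy of all its vertices on the directions at once. The sequential
step is a softened form of the martingale reweighting of Johansson \cite{Joh}
and of Martinsson and Steiner \cite{MS}. The second step combines the planting
approach to spread measures \cite{FKNP,MNSZ} with Frieze's use of concentration
to repair a weak second moment bound \cite{Frieze}.

The next section states the main results. Section~\ref{sec:model} introduces the
planted model, and Sec.~\ref{sec:process} constructs the random set and proves
the FVS bound. Section~\ref{sec:local} treats local algorithms and
Sec.~\ref{sec:conclusion} concludes. The appendix proves the partition theorem.

\section{The directed FVS problem with random arc directions}
\label{sec:problem}

Let $G$ be an orientation of a simple graph with $N$ vertices and $M=\alpha N$
edges. We write $\partial i$ for the set of neighbors of $i$ in the underlying
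graph, and $d_i=|\partial i|$. The size of a largest acyclic set is $A(G)$, so a
minimum FVS has $N-A(G)$ vertices. For $0<\theta\le1/2$, the random digraph
$G_\theta$ is obtained by reversing each arc independently with probability
$\theta$. Thus $G_{1/2}$ is a uniformly random orientation. ``With high
probability'' refers to $N\to\infty$.

Put $\varphi(y)=1-y+y\ln y$, and define
\begin{equation}\label{eq:kappa}
\kappa(p)=\min_{0\le y\le1}\max\Bigl\{\varphi(y),\
\frac{\varphi(y)+y\ln(1/p)}2\Bigr\},\qquad
c(\theta)=\frac1{\kappa(\theta)+\kappa(1-\theta)}.
\end{equation}
We consider two settings.
\begin{itemize}
\item[(a)] $G$ is arbitrary, $\theta=1/2$, and $c=1/\ln2=1.442\ldots$
\item[(b)] Any two vertices of $G$ have at most $b$ common neighbors, where $b$
is fixed. The noise $\theta\in(0,1/2]$ is fixed, and $c=c(\theta)$.
\end{itemize}
Setting (b) includes all graphs of girth at least five. Its constant satisfies
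\begin{equation}\label{eq:values}
c(\theta)=2\ \ (\theta\ge0.3),\qquad
c(\theta)>1.46\ \ (\theta\ge0.001),\qquad
c(\theta)>1\ \ (\theta>0).
\end{equation}

To check this, note that the second entry of the maximum in \eqref{eq:kappa} is
$[1-y+y\ln(y/p)]/2$. It is jointly convex in $(y,p)$ and has minimum $(1-p)/2$
at $y=p$. Hence $\kappa$ is convex and $\kappa(p)\ge(1-p)/2$, with equality if
$\varphi(p)\le(1-p)/2$. The last condition holds at $p=0.3$ and $p=1$, hence
between them. This gives the first claim. The function $1/c$ is convex and
symmetric about $1/2$, so $c$ is nondecreasing on $(0,1/2]$. Taking $y=0.095$
gives $\kappa(0.001)<0.682$, and $\kappa(0.999)=0.0005$. This gives the second
claim. Finally $\kappa\le1$, so $\limsup_{\theta\to0}1/c(\theta)\le1$, and
convexity gives $1/c(\theta)\le1-\theta$.

\begin{theorem}\label{thm:main}
Assume (a) or (b), let $0<\eps<1$, and put $f(a)=\ln a/a$. There is $a_0\ge5$,
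depending only on $\eps$ and, in (b), on $\theta$ and $b$, such that
\[
\Pp\bigl[A(G_\theta)<(1-\eps)S\bigr]\le e^{-\eps^2S/16},
\qquad\text{where}\quad
S=\sum_{i=1}^Nf\Bigl(a_0+\frac{d_i}{2c}\Bigr).
\]
Consequently, if $\alpha$ exceeds a constant depending on the same parameters,
then with high probability $G_\theta$ has an FVS of relative size at most
\[
1-(c-\eps)\frac{\ln\alpha}{\alpha}.
\]
\end{theorem}

The arc density may depend on $N$ in any way. By \eqref{eq:values}, the
conjectured bound \eqref{eq:abk} holds with high probability in (a), and in (b)
whenever $\theta\ge0.001$.

The dichromatic number is the least number of acyclic sets that partition the
vertices. Erd\H{o}s and Neumann-Lara conjectured that it is
$O(\Delta/\ln\Delta)$ for orientations of graphs of maximum degree $\Delta$
\cite{Erdos}. For random orientations we find the best constant.

\begin{theorem}\label{thm:color}
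Assume (a), or assume (b) with $\theta=1/2$, so that $c=2$. For every $\eps>0$
there is $C_\eps$ such that, if $G$ has maximum degree
$\Delta\ge(\ln N)^{C_\eps}$, then with high probability the dichromatic number
of $G_{1/2}$ is at most $(1+\eps)\Delta/(2c\ln\Delta)$.
\end{theorem}

The constants $1/\ln2$ and $2$ are optimal in both theorems
(Sec.~\ref{sec:sharp}).

\section{Planted height model}
\label{sec:model}

Label the vertices $1,\dots,N$, and let an occupied vertex $i$ have height $i$.
An edge is \emph{ascending} if it points to its end of larger label. A vertex
set $J$ is \emph{legal} if the set $\mathcal E(J)$ of edges inside it consists of
ascending edges. A legal set is acyclic. Let $Z$ be the largest size of a legal
set.

Under the law $P$ of the directions, the edges are independently ascending with
probabilities $p_e\in\{\theta,1-\theta\}$. For an edge set $F$ put
$p(F)=\prod_{e\in F}p_e$. A random edge set $F$ defines a \emph{planted law}
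$Q$: draw $F$, make its edges ascending, and direct all other edges as under
$P$. Let $K(Q)$ be the relative entropy of $Q$ with respect to $P$.

\begin{lemma}\label{lem:plant}
If $F'$ is an independent copy of $F$, then
$K(Q)\le\E_F\ln\E_{F'}[1/p(F\cap F')]$.
\end{lemma}

\begin{proof}
The density of $Q$ is $\E_{F'}[\mathbf 1(F'\text{ is ascending})/p(F')]$, and
$K(Q)$ is the mean of its logarithm under $Q$. Condition on the planted set $F$
and apply Jensen's inequality to the remaining directions. Given $F$, a fixed
set $F'$ is ascending with probability $p(F')/p(F\cap F')$.
\end{proof}

We use the self-bounding inequality of Boucheron, Lugosi and Massart
\cite{BLM}. Let $Z\ge0$ be a function of independent variables
$\omega_1,\dots,\omega_N$. Suppose there are functions $Z_i$, not depending on
$\omega_i$, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then, for
$t,u\ge0$,
\begin{equation}\label{eq:blm}
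\ln\E e^{tZ}\le(e^t-1)\E Z,\qquad
\Pp[Z\le\E Z-u]\le e^{-u^2/(2\E Z)}.
\end{equation}
Our $Z$ qualifies. Let $\omega_i$ list the directions of the edges between $i$
and smaller labels, and let $Z_i$ be the largest size of a legal set avoiding
$i$. Then $Z_i<Z$ only if $i$ belongs to every maximum legal set.

\begin{proposition}\label{prop:spread}
Let $0<s<1$, and suppose that a random vertex set $I$ satisfies
\begin{equation}\label{eq:spread}
\Pp[J\subseteq I]\le s^{|J|}\,p(\mathcal E(J))\qquad\text{for every vertex set }J.
\end{equation}
Then $\E_PZ\ge(1-2\sqrt s)\,\E|I|$.
\end{proposition}

\begin{proof}
Plant $F=\mathcal E(I)$. In Lemma~\ref{lem:plant}, sum over the possible values
$J$ of $I\cap I'$. By \eqref{eq:spread},
\[
K(Q)\le\E\ln\sum_{J\subseteq I}s^{|J|}\le s\,\E|I|.
\]
The planted set is legal, so $\E_QZ\ge\E|I|$. The variational inequality for
relative entropy and \eqref{eq:blm} give
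\[
t\,\E|I|\le K(Q)+\ln\E_Pe^{tZ}\le s\,\E|I|+(e^t-1)\E_PZ.
\]
Take $t=\sqrt s$ and use $e^t-1\le t+t^2$.
\end{proof}

It remains to construct a large random set with property \eqref{eq:spread}.

\section{Sequential selection process}
\label{sec:process}

\subsection{Theory}

In (a), set $y_e=1$ and $\kappa_e=\frac12\ln2$ for every edge. In (b), set
$\kappa_e=\kappa(p_e)$ and let $y_e$ be a minimizer in \eqref{eq:kappa}, chosen
as a function of $p_e$. We have $y_e>0$, because both entries of the maximum
decrease strictly near $y=0$. In both settings
\[
\kappa_e>0,\qquad\kappa_e\ge\varphi(y_e),\qquad
2\kappa_e\ge\varphi(y_e)+y_e\ln(1/p_e).
\]
Below, $C$ denotes constants depending only on $\theta$ and $b$. For an edge
$e=\{i,j\}$, define the share paid by $i$ as
\[
g_{ij}=\begin{cases}(\kappa_e-\varphi(y_e))/y_e,&j<i,\\
\kappa_e/y_e,&j>i.\end{cases}
\]
Then $0\le g_{ij}\le C$ and
\begin{equation}\label{eq:shares}
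g_{ij}+g_{ji}\ge\ln(1/p_e).
\end{equation}

Fix $0<\eta<1/10$. We take $\delta\in(0,\eta)$ small in terms of
$\eta,\theta,b$, and then $r_0$ small in terms of all these parameters, with
$r_0^{\eta/4}\le\delta^2$. Suppose we have target densities $r_i$ such that
\begin{equation}\label{eq:budget}
0<r_i\le r_0,\qquad
\sum_{j\in\partial i}\kappa_{ij}r_j\le(1-\eta)\ln\frac1{r_i}
\qquad\text{for every }i.
\end{equation}

Each vertex carries a weight, initially $W_j(0)=r_j$. Step $t=1,\dots,N$ of the
process has three parts.
\begin{enumerate}
\item Put $\pi_t=W_t(t-1)$ if the weight of $t$ has never exceeded $\delta$, and
$\pi_t=0$ otherwise.
\item \emph{Select} $t$ with probability $\pi_t$. Let $X_t$ be the indicator of
selection.
\item Multiply the weight of each neighbor $j>t$ by
\[
R_{tj}=\begin{cases}y_{tj},&X_t=1,\\
(1-y_{tj}\pi_t)/(1-\pi_t),&X_t=0.\end{cases}
\]
\end{enumerate}
Each factor has conditional mean one and is at most $1+2\delta$. Thus each
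weight is a positive martingale. Write $W_i=W_i(i-1)$ for its final value. A
selected vertex $i$ is \emph{accepted} if the event
\[
\mathcal B_i=\Bigl\{W_i\exp\Bigl(\sum_{j\in\partial i}g_{ij}X_j\Bigr)
\le r_i^{\eta/4}\Bigr\}
\]
occurs. Let $I$ be the set of accepted vertices, and put
$s=\max_ir_i^{\eta/4}\le\delta^2$.

\begin{proposition}\label{prop:process}
Under \eqref{eq:budget}, the set $I$ satisfies \eqref{eq:spread}. Moreover, for
every $i$ and every $j\in\partial i$,
\[
\Pp[i\in I]\ge(1-\eta)r_i,\qquad\Pp[X_i=1]\le r_i,\qquad
\Pp[X_i=X_j=1]\le2r_ir_j.
\]
\end{proposition}

\begin{proof}
\emph{The bound \eqref{eq:spread}.} If $J\subseteq I$, then every $i\in J$
satisfies
\begin{equation}\label{eq:step}
X_i=1\quad\text{and}\quad
\pi_i\le s\exp\Bigl(-\sum_{j\in J\cap\partial i}g_{ij}\Bigr).
\end{equation}
The bound on $\pi_i$ is a deterministic number, and it also bounds the
probability of \eqref{eq:step} given the first $i-1$ steps. Multiplying over
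$i\in J$ and using \eqref{eq:shares} proves \eqref{eq:spread}.

\emph{The process seen from a selected vertex.} Fix $i$. Let $\Pp^i$ be the law
of the process with two changes: each neighbor $t<i$ is selected with
probability $y_{ti}\pi_t$, and $X_i=1$ is forced. The formulas for the weights
and for $\pi_t$ are unchanged. On the first $i-1$ steps, $\Pp^i$ has density
$W_i/r_i$ with respect to $\Pp$. Since $\pi_i=W_i$ whenever $\pi_i>0$, every
event $\mathcal H$ satisfies
\begin{equation}\label{eq:palm}
\Pp[X_i=1,\ \mathcal H]=r_i\,\Pp^i[\pi_i>0,\ \mathcal H].
\end{equation}
In particular $\Pp[X_i=1]\le r_i$. The maximal inequality for positive
martingales gives $\Pp[\pi_i=0]\le r_i/\delta$. On $\mathcal B_i$ we have
$W_i\le\delta^2$, so
\begin{equation}\label{eq:cap}
\Pp^i[\pi_i=0,\ \mathcal B_i]\le\Pp^i[\pi_i=0,\ W_i\le\delta^2]
\le\frac{\delta^2}{r_i}\cdot\frac{r_i}\delta=\delta.
\end{equation}

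\emph{The weights of the neighbors.} For $j\in\partial i$, let $Y_j$ be $r_j$
times the product of those factors $R_{tj}$ for which $t\ne i$ and the weight of
$j$ has not exceeded $\delta$ before step $t$. Under $\Pp^i$,
\[
Y_j\le C\delta,\qquad\pi_j\le Y_j\ \ (j<i),\qquad
\pi_j\le y_{ij}Y_j\ \ (j>i).
\]
We claim that, for distinct $j,j'\in\partial i$,
\begin{equation}\label{eq:moments}
r_j\le\E^iY_j\le(1+C\delta)r_j,\qquad
\E^i[Y_jY_{j'}]\le(1+C\delta)r_jr_{j'}.
\end{equation}
In (a) all factors equal one, so this is immediate. In (b), a factor of $Y_j$
has conditional mean one under $\Pp^i$ unless $t\in\partial i\cap\partial j$. At
these steps, of which there are at most $b$, its mean lies in $[1,1+2\delta]$.
Similarly, the running product for $Y_jY_{j'}$ makes a martingale step unless
$t$ is adjacent to at least two of $i,j,j'$. There are at most $3b$ such steps,
and each multiplies the product by at most $(1+2\delta)^2$. This proves
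\eqref{eq:moments}. With \eqref{eq:palm} it gives
$\Pp[X_i=X_j=1]\le r_i\E^iY_j\le2r_ir_j$.

Put $\Lambda=\ln(1/r_i)\ge1$. By \eqref{eq:budget},
$\sum_{j\in\partial i}r_j\le C\Lambda$. Expanding the square and using
\eqref{eq:moments} and $Y_j\le C\delta$, we obtain
\begin{equation}\label{eq:var1}
\E^i\Bigl[\Bigl(\sum_{j\in\partial i}(\kappa_{ij}+2\delta)(Y_j-r_j)\Bigr)^2\Bigr]
\le C\delta\Lambda^2.
\end{equation}

\emph{The probability of acceptance.} For $j\in\partial i$ define
\[
\zeta_j=g_{ij}X_j+\ln R_{ji}\quad(j<i),\qquad\zeta_j=g_{ij}X_j\quad(j>i).
\]
Then $\mathcal B_i$ is the event $\sum_j\zeta_j\le(1-\eta/4)\Lambda$. Let
$\bar\zeta_j$ be the mean of $\zeta_j$ under $\Pp^i$ given the first $j-1$
steps. For $j<i$, with $y=y_{ij}$,
\begin{align*}
\bar\zeta_j&=y\pi_j(g_{ij}+\ln y)+(1-y\pi_j)\ln\frac{1-y\pi_j}{1-\pi_j}\\
&\le\pi_j\,(yg_{ij}+y\ln y+1-y+2\delta)=(\kappa_{ij}+2\delta)\pi_j.
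\end{align*}
For $j>i$ we have $\bar\zeta_j=g_{ij}\pi_j\le\kappa_{ij}Y_j$. So in both cases
$\bar\zeta_j\le(\kappa_{ij}+2\delta)Y_j$.

We have $|\zeta_j|\le C$ if $X_j=1$, and $|\zeta_j|\le2\pi_j$ otherwise. The
conditional second moment of $\zeta_j$ is therefore at most $C\pi_j\le CY_j$.
Orthogonality of martingale differences gives
\begin{equation}\label{eq:var2}
\E^i\Bigl[\Bigl(\sum_{j\in\partial i}(\zeta_j-\bar\zeta_j)\Bigr)^2\Bigr]
\le C\Lambda.
\end{equation}
For small $\delta$, condition \eqref{eq:budget} gives
$\sum_j(\kappa_{ij}+2\delta)r_j\le(1-3\eta/4)\Lambda$. If $\mathcal B_i$ fails,
one of the sums in \eqref{eq:var1} and \eqref{eq:var2} must therefore exceed
$\eta\Lambda/4$. By Chebyshev's inequality, \eqref{eq:palm} and \eqref{eq:cap},
\[
\Pp[i\in I]\ge r_i\bigl[1-\delta-C\eta^{-2}(\delta+1/\Lambda)\bigr].
\]
This is at least $(1-\eta)r_i$ when $\delta$ and $r_0$ are small enough.
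\end{proof}

\subsection{Mean field densities}

To satisfy \eqref{eq:budget} on an irregular graph we maximize a quadratic mean
field functional, in the manner of Motzkin and Straus \cite{MoSt}. Let
$k_i=\sum_{j\in\partial i}\kappa_{ij}$.

\begin{lemma}\label{lem:density}
If $a_0$ is large in terms of $\eta$ and $r_0$, there are $r_i\ge0$ such that
\eqref{eq:budget} holds at every $i$ with $r_i>0$, and
$\sum_ir_i\ge(1-4\eta)\sum_if(a_0+k_i)$.
\end{lemma}

\begin{proof}
Put $A_i=a_0+k_i$ and $\ell_i=\ln A_i$. Let $z\in[0,\infty)^N$ maximize
\[
\Phi(z)=\sum_iz_i-\sum_{\{i,j\}}\frac{\kappa_{ij}z_iz_j}{\min(\ell_i,\ell_j)}
-\frac\eta2\sum_i\frac{A_iz_i^2}{\ell_i},
\]
where the middle sum runs over edges. The last term ensures that a maximizer
exists. Wherever $z_i>0$,
\[
\sum_{j\in\partial i}\frac{\kappa_{ij}z_j}{\min(\ell_i,\ell_j)}
+\frac{\eta A_iz_i}{\ell_i}=1.
\]
At such $i$ we get $\sum_j\kappa_{ij}z_j\le\ell_i$ and, for large $a_0$,
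$z_i\le\ell_i/(\eta A_i)\le A_i^{-(1-\eta)}\le r_0$. Since
$1-2\eta\le(1-\eta)^2$, the vector $r=(1-2\eta)z$ satisfies \eqref{eq:budget} on
its support. Multiplying the last display by $z_i$ and summing also gives
$\Phi(z)=\frac12\sum_iz_i$.

We compare $z$ with $\sigma_i=\ell_i/A_i$. Suppose that $u=A_j/A_i\ge1$. Both
$1/u$ and $(\ln u)/u$ are at most $(1+u^{-2})/2$, so
\[
\frac{\sigma_i\sigma_j}{\ell_i}=\frac{\ell_i+\ln u}{uA_i^2}
\le\frac{1+1/\ell_i}2\Bigl(\frac{\ell_i}{A_i^2}+\frac{\ell_j}{A_j^2}\Bigr).
\]
As $k_i\le A_i$ and $1/\ell_i\le\eta$, the edge sum in $\Phi(\sigma)$ is at most
$\frac{1+\eta}2\sum_i\sigma_i$. Hence
$\sum_iz_i\ge2\Phi(\sigma)\ge(1-2\eta)\sum_i\sigma_i$, which proves the lemma.
\end{proof}

\subsection{Application to the FVS problem}

Discard the vertices with $r_i=0$. Lemma~\ref{lem:density} and
Propositions~\ref{prop:process} and~\ref{prop:spread} now give
\begin{equation}\label{eq:core}
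\E Z\ge(1-2\delta)(1-\eta)\sum_ir_i\ge(1-7\eta)\sum_if(a_0+k_i).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta=\eps/14$. Reversing the order of the labels replaces every $p_e$ by
$1-p_e$. The two values of $k_i$ for the two orders thus add up to $d_i/c$.
Since $f$ is convex on $[5,\infty)$, one order has $\sum_if(a_0+k_i)\ge S$. For
this order \eqref{eq:core} gives $\E Z\ge(1-\eps/2)S$. The first assertion
follows from $A(G_\theta)\ge Z$ and \eqref{eq:blm} with $u=\eps\E Z/2$.

Convexity also gives $S\ge Nf(a_0+\alpha/c)$, and
$f(a_0+\alpha/c)\sim c\ln\alpha/\alpha$ as $\alpha\to\infty$. Moreover
$S\ge Nf(a_0+N)\to\infty$. The first assertion, used with $\eps/4$, therefore
implies the second.
\end{proof}

Inequality \eqref{eq:core} also has an undirected consequence. Take all $p_e$
equal to a fixed $p\in[0.3,1)$ and read ``ascending'' as ``deleted''. Start from
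any graph with at most $b$ common neighbors per pair, and delete each edge
independently with probability $p$. If the expected remaining mean degree $d$
is large, the expected independence number is at least $(2-o(1))N\ln d/d$. This
is the value for a random graph of the same density.

\subsection{Comparison with tournaments and ER digraphs}
\label{sec:sharp}

The matching upper bounds are known first moment estimates \cite{EM,SS}, which
we recall. In a random tournament on $n$ vertices, the expected number of
transitively ordered $m$-tuples is at most $n^m2^{-m(m-1)/2}$. This is at most
$1/n$ for $m\ge2\log_2n+3$. A randomly oriented disjoint union of cliques of
size $2\alpha+1$ therefore has $\E A\le(1+o(1))N\log_2\alpha/\alpha$.

In the ER digraph each pair is joined with probability $2\alpha/N$, in a
uniformly random direction. Cut a topological order of an acyclic $m$-set into
$D$ nearly equal blocks, and use the block numbers as heights. No arc descends.
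For $m\ge D$, the expected number of such height assignments is at most
\[
\binom NmD^m\exp\Bigl[-\frac{\alpha m^2}{2N}\Bigl(1-\frac2D\Bigr)\Bigr].
\]
Taking $D$ large and then $\alpha$ large shows that, with high probability,
\begin{equation}\label{eq:er}
A\le(2+\eps)N\ln\alpha/\alpha.
\end{equation}
If $\alpha$ is at most a power of $\ln N$, then with high probability no pair
has three common neighbors, and (b) applies. Reversing arcs at random preserves
the ER law, so $c=2$ is optimal for every $\theta\in[0.3,1/2]$.

The dichromatic number is at least $N/A$. Random tournaments, and ER digraphs
with $\alpha$ a large power of $\ln N$ (for which $\Delta\sim2\alpha$), thus
show that Theorem~\ref{thm:color} is optimal too.

\section{Local algorithms}
\label{sec:local}

The proof above gives no efficient way to find the acyclic set. We now show
that bounded-range message passing cannot find it, even on ER digraphs. A
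\emph{local algorithm} gives the vertices independent uniform labels in
$[0,1]$. It decides whether to retain a vertex from the labeled, directed ball
of a fixed radius around it, distance being measured in the underlying graph.
The rule and the radius may depend on $\alpha$, but not on $N$.

\begin{theorem}\label{thm:local}
Let $0<\eps<1$, and fix $\alpha$ large in terms of $\eps$. On the ER digraph,
the probability that a given local algorithm outputs an acyclic set of size at
least $(1+\eps)N\ln\alpha/\alpha$ tends to zero.
\end{theorem}

This is sharp. The arcs that descend with respect to random labels form an ER
graph of mean degree $\alpha$, in which local algorithms find independent sets
of density $(1-o(1))\ln\alpha/\alpha$ \cite{RV}. The proof adapts the overlap
argument of \cite{GS,RV}, in the form due to Wein \cite{Wein}. Coarse heights
keep the entropy of the vertex orders negligible.

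\begin{proof}
Suppose that the success probability stays bounded away from zero along a
subsequence. Put $\eta=\eps/20$, $D=\lceil1/\eta\rceil$ and
$q=1+\lceil5/(\eps\eta)\rceil$. Form labeled instances $G^0,G^1,\dots$ by
resampling, at each step, each vertex pair and each label independently with
probability $\tau$. Let $O^t$ be the output on $G^t$.

For a bounded number of instances, the size of any Boolean combination of the
$O^t$ has variance $O(N)$. So does the minimum FVS size of $G^t[O^t]$. This
follows from the Efron--Stein inequality. Resampling the history of a pair
changes it with probability $O(1/N)$. A changed pair or label affects the
outputs only within bounded distance in the union of the instances, and these
balls have bounded second moments.

After passing to a further subsequence, with high probability each $O^t$
therefore has size $m+o(N)$ and becomes acyclic on deleting $o(N)$ vertices.
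Make these deletions. Here $m=\mu N$, and by \eqref{eq:er},
\[
(1+\eps)\ln\alpha/\alpha\le\mu\le3\ln\alpha/\alpha.
\]
As $\tau\to0$, a given ball is unchanged by one step with probability tending to
one, uniformly in $N$. Choose $\tau$ so that
$|O^{t+1}\setminus O^t|\le\eta m$ with high probability. If $t'-t$ is large,
$G^{t'}$ is a slight resampling of an instance independent of $G^t$. So we can
choose $T$ such that $|O^t\cap O^{t'}|\le2\mu m$ with high probability whenever
$t'-t\ge T$.

Put $t_1=0$. For $2\le j\le q$, let $t_j$ be the first time after $t_{j-1}$ at
which
\[
J_j=O^{t_j}\setminus(O^{t_1}\cup\dots\cup O^{t_{j-1}})
\]
has size at least $\eta m$. For large $\alpha$ we have $2q\mu\le1/2$, so
$t_j\le t_{j-1}+T$. Also $|J_j|\le2\eta m$. Let $u=\sum_{j\ge2}|J_j|$, so that
$u\ge5m/\eps$.

We show that with high probability no such family of acyclic sets exists. Give
each set $D$ heights as in Sec.~\ref{sec:sharp}. For fixed sizes and times, the
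number of choices of sets and heights is at most
\[
\exp\bigl[(m+u)(\ln\alpha+q\ln(D+1))+o(N)\bigr].
\]
Consider the pairs with one end in $J_j$, the other in $O^{t_j}\setminus J_j$,
and different heights. There are at least $|J_j|(1-3\eta)m-o(N^2)$ of them, and
no pair occurs for two values of $j$. Independently, each carries a descending
arc in $G^{t_j}$ with probability $\alpha/N$. The probability that none does is
at most
\[
\exp\bigl[-(1+0.7\eps)\,u\ln\alpha+o(N)\bigr].
\]
Since $m+u\le(1+0.2\eps)u$, the product of the two bounds is exponentially small
when $\alpha$ is large in terms of $\eps$. There are only polynomially many
choices of sizes and times, so we have a contradiction.
\end{proof}

The theorem does not cover the global ranking and polishing steps of the
decimation algorithm of \cite{Zhou}, nor simulated annealing. It is also
asymptotic in $\alpha$, so it does not decide the quality of the solutions
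reported there for $\alpha\le20$.

\section{Conclusion}
\label{sec:conclusion}

We determined how large the minimum FVS of a randomly oriented graph can be at
large arc density. To leading order in the number of retained vertices,
disjoint cliques are the worst graphs overall, and ER graphs are the worst among
those with boundedly many common neighbors. No arrangement of short cycles can
push this number below the ER value by more than the factor $2\ln2$.

Our proof needs some randomness in the directions, so it does not establish
\eqref{eq:abk} for every orientation. We also do not know whether $c(\theta)$ is
optimal for small $\theta$, or whether the constant $2$ holds for all
triangle-free graphs. The bound on common neighbors was used only in
\eqref{eq:moments}.

\appendix
\section{Partition into acyclic sets}

We prove Theorem~\ref{thm:color}. Now $p_e=1/2$ and $\kappa_e=\kappa=1/(2c)$ for
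all edges. Fix a small $\eta$. The first step is to cover each individual
vertex with a guaranteed probability.

\begin{lemma}\label{lem:round}
Let $H$ be a graph as in (a) or (b), with maximum degree at most $d$, where $d$
is large. At each vertex, let at most $d/\ln^2d$ edges have fixed directions,
and orient the other edges uniformly and independently. Put
$r=(1-2\eta)\ln d/(\kappa d)$ and $q=\lfloor\eta/r\rfloor$. There is a
randomized rule which, given the directions, outputs $q$ legal sets that cover
each vertex with probability at least $\eta(1-3\eta)$. The probability is over
both the directions and the rule.
\end{lemma}

\begin{proof}
Here $o(1)$ refers to $d\to\infty$. The constant densities $r_i=r$ satisfy
\eqref{eq:budget}. Run $q$ independent copies of the selection process on $H$ in
parallel, with $p_e=1/2$ on all edges. Give $i$ color $a$ if it is accepted in
copy $a$, it is selected in no other copy, and no neighbor across a fixed edge
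is selected in copy $a$. By Proposition~\ref{prop:process},
\begin{equation}\label{eq:colored}
\Pp[i\text{ is colored}]\ge q\bigl[(1-\eta)r-qr^2-2r^2d/\ln^2d\bigr]
=\eta(1-2\eta)-o(1).
\end{equation}
The set $F$ of monochromatic edges contains no fixed edge. Its expected degree
at any vertex is at most $2qr^2d=O(\ln d)$.

For disjoint nonempty vertex sets $J_1,\dots,J_m$ we have
\begin{equation}\label{eq:mono}
\Pp[\text{each }J_l\text{ is colored with one color}]
\le\prod_l(Cs)^{|J_l|-1}\,2^{-|\mathcal E(J_l)|}.
\end{equation}
Indeed, the first vertex of $J_l$ must be selected in exactly one copy. Every
other vertex of $J_l$ must then satisfy \eqref{eq:step} in that copy, with
$J=J_l$. Condition successively and use \eqref{eq:shares}. The shares of the
first vertex are missing, and they total at most a constant times $|J_l|-1$.

Plant $F$, and let $Q_U$ be the planted law of the non-fixed edges inside a
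vertex set $U$. Write $F_U=F\cap\mathcal E(U)$. Given $F$, the nontrivial
components of $F_U\cap F'_U$ are monochromatic in the second coloring. Their
vertex sets $J_l$ are determined by a spanning forest, which is a subset of
$F_U$ with $\sum_l(|J_l|-1)$ edges. So \eqref{eq:mono} and
Lemma~\ref{lem:plant} give
\begin{equation}\label{eq:subset}
K(Q_U)\le\E\ln(1+Cs)^{|F_U|}\le\gamma|U|,\qquad\gamma=O(s\ln d)=o(1).
\end{equation}

Let $w_i\ge0$ be any weights with sum one. Expose the vertices in order of
decreasing weight, keeping their heights unchanged. Let $\omega_i$ list the
directions of the non-fixed edges from $i$ to previously exposed vertices. Let
$K_i$ be the term of $\omega_i$ in the chain rule for $K(Q)$. Applying
\eqref{eq:subset} to initial segments and summing by parts gives
$\sum_iw_iK_i\le\gamma$.

Following Marton \cite{Marton}, couple the planted directions to uniform ones,
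using a maximal coupling for each $\omega_i$ in turn. By Pinsker's inequality
the two versions of $\omega_i$ differ with probability at most $\sqrt{K_i}$.
Draw the coloring from its conditional law given the planted directions, and
uncolor every $i$ at which the versions differ. The remaining color classes are
legal for the uniform directions. The expected weight lost is at most
$\sum_iw_i\sqrt{K_i}\le\sqrt\gamma$.

By \eqref{eq:colored}, for every $w$ some rule covers expected weight at least
$\eta(1-3\eta)$. There are finitely many deterministic rules. The minimax
theorem therefore gives a mixture that covers every vertex with at least this
probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:color}]
We inspect few edges at a time, as in Matula's expose-and-merge method
\cite{Matula,Luc}. Assume $\Delta^\eta\ge\ln^2N$, and put
\[
n=\lceil\Delta^\eta\rceil,\qquad\Delta_t=[1-\eta(1-5\eta)]^t\Delta.
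\]
Let $T=O(\ln\ln\Delta)$ be the first index with
$\Delta_T\le\Delta/\ln^2\Delta$. Before round $t=0,\dots,T-1$ we maintain two
properties. The uncolored vertices induce maximum degree at most $\Delta_t$, and
at most $2t\Delta/n$ edges at any vertex have been inspected.

Put $d=(1+\eta^2)\Delta_t/n$. Without inspecting new edges, split the uncolored
vertices into $n$ parts so that each has at most $d$ neighbors in any part, and
at most $4T\Delta/n^2$ inspected edges into any part. A random split works, by
the Chernoff and union bounds. Since $4T\Delta/n^2\le d/\ln^2d$, we may apply
Lemma~\ref{lem:round} in each part, with new colors and with the inspected edges
fixed. This inspects only edges inside parts, at most $d\le2\Delta/n$ per
vertex.

Given the earlier rounds, the outcomes in different parts are independent. For
a vertex uncolored before this round, the number of neighbors left uncolored is
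thus a sum of $n$ independent variables in $[0,d]$. Its mean is at most
$[1-\eta(1-3\eta)]\Delta_t$. By Hoeffding's inequality it exceeds $\Delta_{t+1}$
with probability at most $e^{-\eta^4n}$. As $NTe^{-\eta^4n}\to0$, all rounds
succeed with high probability.

Finish with a greedy proper coloring of the remaining vertices. In every round
$\ln d\ge(1-2\eta)\ln\Delta$, so the number of colors is at most
\[
\sum_{t<T}\frac{\eta\kappa(1+\eta^2)\Delta_t}{(1-2\eta)^2\ln\Delta}
+\frac\Delta{\ln^2\Delta}+1
\le(1+O(\eta))\frac{\Delta}{2c\ln\Delta}.
\]
Choose $\eta$ small in terms of $\eps$, and take $C_\eps=2/\eta$.
\end{proof}

\end{document}
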